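# Skew Linear Operators Determine the Banach Spaces in Which Lipschitz Quasimonotone Variational Inequalities Are Uniformly Solvable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the real Banach spaces $E$ in which variational inequalities can be solved with a worst-case guarantee. The operator is $1$-Lipschitz and quasimonotone on $E$. The constraint set is a closed convex subset of the unit ball, accessed through linear minimization and metric projection. Methods are deterministic, and the error is the gap function. We prove that every accuracy can be reached with a bounded number of queries if and only if $E$ satisfies a linear condition: for each $\theta>0$, there is a bound on the length of sequences $(u_i)$ in the unit ball such that $s(u_i,u_j)\ge\theta$ for all $i<j$ and some skew bilinear form $s$ of norm at most one. Hence quasimonotone, pseudomonotone, monotone and skew linear problems are uniformly solvable in exactly the same spaces. A single algorithm, which uses no Bregman function and no Lipschitz constant, works in all of them, with a query bound of tower type. The condition holds in $H^\infty$ and in every space of type 2, including the nonreflexive ones. It fails in a smooth, strictly convex and reflexive space.

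**2020 Mathematics Subject Classifications:** 47J20, 47H05, 46B07, 90C60

**Key Words and Phrases:** Variational inequality problem, quasimonotone operator, skew operator, oracle complexity, Ramsey's theorem, nonreflexive Banach space.

## 1. Introduction

Let $E$ be a real Banach space with dual $E^*$ and closed unit ball $B_E$. Given a nonempty bounded closed convex set $C\subset E$ and a mapping $F:E\to E^*$, the variational inequality problem asks for $x\in C$ with

$$\langle Fx,y-x\rangle\ge0\qquad\forall\,y\in C.\tag{1}$$

The error of a point $x\in C$ is measured by

$$\operatorname{Gap}(x)=\sup_{y\in C}\langle Fx,x-y\rangle ,$$

which is nonnegative and vanishes exactly at the solutions.

The existence theory for (1) in reflexive spaces goes back to Hartman and Stampacchia [1]. The basic iterative methods are those of Korpelevich [2] and Tseng [3]. Nemirovski [4] obtained convergence rates in non-Euclidean norms by using the Bregman distance of a strongly convex function.

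Recently, Jude, Ugwunnadi, Ali and Aphane [5] proposed an inertial Bregman version of Tseng's method. It addresses a common solution problem that includes (1), with $F$ Lipschitz and pseudomonotone on a smooth, strictly convex and reflexive space. They assume that $E$ carries a continuous strongly convex function. By [6], this forces $E$ to be superreflexive, and so does the existence of a continuous uniformly convex function. Such methods therefore do not tell us which property of the space the problem itself requires.

For related problems much more is known. Smooth convex minimization has the rate $O(1/n)$ in every Banach space, by the Frank–Wolfe method [7]. Online convex optimization is governed by martingale type [8]. Complexity bounds for particular norms can be found in [9, 10, 11]. Juditsky and Nemirovski [12] solve monotone problems by linear minimization when the operator has a suitable dual representation. Sherman [13] treats bilinear problems on the product of a box and a simplex without a strongly convex regularizer. In the negative direction, Gossez [14] found a skew operator on $\ell_1$ for which the reflexive theory breaks down, and Bauschke and Borwein [15] described this phenomenon for bounded linear monotone operators.

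This leaves the following questions.

(i) In which Banach spaces does some method solve (1), for all Lipschitz pseudomonotone operators, with a guaranteed rate?

(ii) Is reflexivity necessary or sufficient?

(iii) Can nonlinear operators create an obstruction that linear operators do not?

We answer them in terms of the numbers

$$\theta_m(E)=\sup\Big\{\min_{1\le i<j\le m}s(u_i,u_j)\ :\ u_1,\dots,u_m\in B_E,\ \ s\text{ skew bilinear on }E,\ \ \|s\|\le1\Big\},\tag{2}$$

defined for $m\ge2$. We use the deterministic model of Definition 2, in which both $F$ and $C$ are accessed through queries. In this model, **a guaranteed rate exists if and only if $\theta_m(E)\to0$** (Theorem 4). The criterion is the same for every class of Lipschitz operators between the skew linear and the quasimonotone ones. Reflexivity is neither necessary nor sufficient.

The main step is a linearization theorem (Theorem 1). If our algorithm fails for a long time, it produces a long sequence in which each point improves on the whole convex hull of its predecessors. We average the derivative of $F$ over a suitably chosen simplex spanned by this sequence. The skew part of the average is then a witness for (2).

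Averaging derivatives of Lipschitz maps goes back to Lindenstrauss [16], and the facet identity that we use underlies the Crouzeix–Raviart finite element [17]. Our use of Ramsey's theorem is in the spirit of Kalton [18] and of Alon, Livni, Malliaris and Moran [19]. The update in our algorithm is a classical cutting-plane step [20], applied to a grid in the convex hull of the earlier points.

## 2. Preliminaries

The norm of a bilinear form $a$ on $E$ is $\|a\|=\sup\{|a(x,y)|:x,y\in B_E\}$. A form $s$ is *skew* if $s(x,y)=-s(y,x)$. The numbers $\theta_m(E)$ lie in $[0,1]$ and are nonincreasing in $m$. Whether they tend to zero does not depend on the choice of an equivalent norm.

**Definition 1.** A mapping $F:E\to E^*$ is called

(i) *skew linear* if $(x,y)\mapsto\langle Fx,y\rangle$ is a skew bilinear form;

(ii) *monotone* if $\langle Fx-Fy,x-y\rangle\ge0$ for all $x,y\in E$;

(iii) *pseudomonotone* if $\langle Fx,y-x\rangle\ge0$ implies $\langle Fy,y-x\rangle\ge0$ for all $x,y\in E$;

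(iv) *quasimonotone* if $\langle Fx,y-x\rangle>0$ implies $\langle Fy,y-x\rangle\ge0$ for all $x,y\in E$.

Each of these properties implies the next.

**Definition 2.** A *method* is a deterministic rule that makes queries and then returns a point of $E$. Each query, and the output, may depend in any way on $E$ and on the earlier answers. There are three kinds of query.

- *Evaluation:* for $x\in E$, the answer is $Fx$.
- *Linear minimization:* for $w\in E^*$ and $\delta>0$, the answer is some $v\in C$ with $\langle w,v\rangle\le\inf_{y\in C}\langle w,y\rangle+\delta$.
- *Projection:* for $q\in E$ and $\delta>0$, the answer is some $v\in C$ with $\|v-q\|\le\operatorname{dist}(q,C)+\delta$.

A class $\mathcal F$ of operators is *uniformly solvable in $E$* if for every $\varepsilon>0$ there are an integer $N$ and a method with at most $N$ queries that returns $x\in C$ with $\operatorname{Gap}(x)\le\varepsilon$. This is required for every $1$-Lipschitz $F\in\mathcal F$, every nonempty closed convex $C\subset B_E$, and all admissible answers.

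We need three known results.

**Lemma 1.** [1] *Let $P\subset E$ be a polytope and let $\Phi:P\to E^*$ be continuous. Then there is $\bar x\in P$ with $\langle\Phi\bar x,x-\bar x\rangle\ge0$ for all $x\in P$.*

**Lemma 2.** [21] *For all positive integers $k,c$ there is an integer $R(k,c)$ with the following property. If the $k$-element subsets of a set of size $R(k,c)$ are coloured with at most $c$ colours, then there is a set of size $k+1$ whose $k$-element subsets all have the same colour.*

**Lemma 3.** [22] *The following are equivalent for a Banach space $X$.*

*(i) $X$ is not superreflexive.*

*(ii) There is $\theta>0$ such that, for every $m$, some $u_1,\dots,u_m\in B_X$ satisfy*
$$\operatorname{dist}\big(\operatorname{conv}\{u_j:j\le i\},\operatorname{conv}\{u_j:j>i\}\big)\ge\theta\qquad(1\le i<m).$$

*(iii) For every $m$ there are $u_1,\dots,u_m\in B_X$ and $f_1,\dots,f_m\in B_{X^*}$ with $\langle f_i,u_j\rangle=\frac12$ for $i\le j$ and $\langle f_i,u_j\rangle=0$ for $i>j$.*

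We also use standard facts about a random vector $\lambda$ distributed uniformly on the simplex $\{\lambda\in\mathbb R_+^k:\sum_r\lambda_r=1\}$, where $k\ge2$. We have

$$\mathbb E\lambda_r=\frac1k,\qquad \mathbb E\lambda_r^2=\frac{2}{k(k+1)},$$

and $(\lambda_j/(1-\lambda_r))_{j\ne r}$ is independent of $\lambda_r$.

## 3. Main Results

The algorithm is analysed under the following assumptions.

**(A1)** $E$ is a real Banach space, and $C\subset E$ is nonempty, closed and convex, with diameter at most $D$, where $0<D<\infty$.

**(A2)** $F:E\to E^*$ is quasimonotone and $L$-Lipschitz on $E$.

**Algorithm 1.**

*Initialization:* Obtain a point $y_1\in C$ by any linear minimization query, and set $n=1$.

*Step 1:* Let $X_n$ be the set of averages of $n^2$ elements of $\{y_1,\dots,y_n\}$, with repetition allowed. Evaluate $F$ on $X_n$.

*Step 2:* Let $W_n$ be the set of averages of $n|X_n|$ elements of $F(X_n)$, with repetition allowed. For each $w\in W_n$, obtain $v(w)\in C$ by linear minimization with tolerance $1/n$. Put $V_n=\operatorname{conv}\{v(w):w\in W_n\}$.

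*Step 3:* Choose

$$x_n\in\operatorname*{argmin}_{x\in X_n}\ \langle Fx,x-v(Fx)\rangle,\qquad y_{n+1}\in\operatorname*{argmax}_{y\in V_n}\ \min_{x\in X_n}\langle Fx,x-y\rangle .\tag{3}$$

Output $x_n$, increase $n$ by one, and go to Step 1.

The second problem in (3) is a finite linear program. The number of queries in the first $n$ rounds is bounded by a function of $n$ alone. The algorithm does not use $L$, $D$ or the norm of $E$.

**Remark 1.** Put $\Lambda=\max\{1,LD^2\}$. Replace $C$ by $C/D$ and $F$ by $x\mapsto(D/\Lambda)F(Dx)$. This divides all gaps and tolerances by $\Lambda$, so it turns a run of the algorithm into another admissible run. It therefore suffices to analyse the case $L=D=1$.

We write

$$P_n=\operatorname{conv}\{y_1,\dots,y_n\},\qquad \beta_n(y)=\min_{x\in P_n}\langle Fx,x-y\rangle .$$

**Lemma 4.** *Suppose that (A1) and (A2) hold with $L=D=1$. Then*

*(i) $\operatorname{Gap}(x_n)\le\inf_{P_n}\operatorname{Gap}+2/n$;*

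*(ii) $\beta_n(y_{n+1})\ge\sup_C\beta_n-3/n$;*

*(iii) $\langle Fz,y_{n+1}-y\rangle\le2$ for all $y,z\in C$ and $n\ge3$.*

*Proof.* Let $x\in P_n$. Round its weights down to multiples of $n^{-2}$. Put the remaining mass, which is at most $1/n$, on a point $y_i$ with $i\le n$ that minimizes $\langle Fx,y_i\rangle$. This gives $x'\in X_n$ with $\|x-x'\|\le1/n$ and $\langle Fx,x'\rangle\le\langle Fx,x\rangle$. Hence

$$\langle Fx',x'-y\rangle\le\langle Fx,x-y\rangle+\frac1n\qquad\forall\,y\in C.\tag{4}$$

By (3) and (4), $\operatorname{Gap}(x_n)\le\operatorname{Gap}(x')+1/n\le\operatorname{Gap}(x)+2/n$. This proves (i).

Let $t$ be the optimal value of the second problem in (3). By the minimax theorem there is a probability vector $(\pi_x)_{x\in X_n}$ such that

$$t=\max_{y\in V_n}\sum_x\pi_x\langle Fx,x-y\rangle .$$

Put $\bar w=\sum_x\pi_xFx$. Since $F(X_n)$ has diameter at most $1$, rounding $\pi$ gives $w\in W_n$ with $\|w-\bar w\|\le1/n$. For every $y\in C$ we then have $\langle\bar w,v(w)-y\rangle\le2/n$, so

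$$t\ge\sum_x\pi_x\langle Fx,x-v(w)\rangle\ge\sum_x\pi_x\langle Fx,x-y\rangle-\frac2n\ge\beta_n(y)-\frac2n .$$

By (4), $\beta_n(y_{n+1})\ge t-1/n$. This proves (ii).

Finally, for $x\in P_n$ and $y,z\in C$,

$$\langle Fx,x-y\rangle=\langle Fx,x-y_{n+1}\rangle+\langle Fx,y_{n+1}-y\rangle\ge\beta_n(y_{n+1})+\langle Fz,y_{n+1}-y\rangle-1 .$$

Minimizing over $x$ and using (ii) gives $\langle Fz,y_{n+1}-y\rangle\le1+3/n$. This proves (iii). ∎

The next lemma is the only place where quasimonotonicity is used.

**Lemma 5.** *Suppose that (A1) and (A2) hold with $L=D=1$. Let $0<\varepsilon\le1$, and let $P\subset C$ be a polytope on which $\operatorname{Gap}>\varepsilon$. Then there is $z\in C$ such that*

$$\langle Fx,x-z\rangle\ge\frac{\varepsilon^3}{16}\qquad\forall\,x\in P.$$

*Proof.* For each $x\in P$ there is $v\in C$ with $\langle Fx,x-v\rangle>\varepsilon$, and the same $v$ works in a neighbourhood of $x$. A finite partition of unity gives a continuous map $\psi:P\to C$ with $\langle Fx,x-\psi(x)\rangle>\varepsilon$ on $P$.

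Put $\zeta(x)=x+\frac\varepsilon2(\psi(x)-x)\in C$. Apply Lemma 1 to $F\circ\zeta$, let $\bar x$ be the resulting point, and set $z=\zeta(\bar x)$. Since $\|Fz-F\bar x\|\le\varepsilon/2$, every $x\in P$ satisfies

$$\langle Fz,x-z\rangle\ge\langle Fz,\bar x-z\rangle=\frac\varepsilon2\langle Fz,\bar x-\psi(\bar x)\rangle>\frac{\varepsilon^2}4 .$$

Fix $x\in P$ and put $M=\|Fx\|$. Then $M\ge\operatorname{Gap}(x)>\varepsilon$ and $\|Fz\|\le M+1$. Let $r=\varepsilon^2/(4(M+3))$, so that $r<1$. For $\|h\|\le r$,

$$\langle F(z+h),x-z-h\rangle>\frac{\varepsilon^2}4-r(M+1)-r(1+r)\ge0 .$$

By quasimonotonicity, $\langle Fx,x-z-h\rangle\ge0$. Taking the supremum of $\langle Fx,h\rangle$ over these $h$, we get

$$\langle Fx,x-z\rangle\ge rM=\frac{\varepsilon^2}4\cdot\frac M{M+3}\ge\frac{\varepsilon^3}{16}.\qquad∎$$

We now construct the mean derivative of $F$ over a simplex. It has to be a bounded form on the whole space, although $F$ need not be differentiable at any point of the simplex.

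**Lemma 6.** *Let $F:E\to E^*$ be $1$-Lipschitz, let $k\ge2$, and let $u_0,\dots,u_k\in E$. Define $G_i\in E^*$ by*

$$G_i=\mathbb E\,F\Big(\sum_{j\ne i}\lambda_ju_j\Big),$$

*where $(\lambda_j)_{j\neq i}$ is uniform on the simplex of $k$ weights. Then there is a bilinear form $a$ on $E$ with $\|a\|\le1$ such that*

$$a(u_l-u_i,h)=k\,\langle G_i-G_l,h\rangle\qquad(0\le i,l\le k,\ h\in E).\tag{5}$$

*Proof.* Let $\varphi$ be a smooth function of $k+1$ variables and let $i\ne l$. Write $\mathbb E$ for the mean over the simplex of $k+1$ weights and $\mathbb E_i$ for the mean over its facet $\{\lambda_i=0\}$. Then

$$\mathbb E(\partial_l\varphi-\partial_i\varphi)=k\,(\mathbb E_i\varphi-\mathbb E_l\varphi).\tag{6}$$

To see this, fix the $k-1$ weights $\lambda_j$ with $j\ne i,l$, and integrate along the segment on which $\lambda_i+\lambda_l$ is constant. The endpoints of this segment lie in the two facets. In these coordinates the uniform density is $k!$ on the simplex and $(k-1)!$ on each facet, which gives the factor $k$.

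Let $Z\subset E$ be a finite-dimensional subspace containing all $u_j$, and let $\delta>0$. Convolve the map $Z\ni x\mapsto(Fx)|_Z\in Z^*$ with a smooth probability density supported in $\delta B_Z$. The result is a smooth $1$-Lipschitz map $F_{Z,\delta}$ within distance $\delta$ of the original map. For $g,h\in Z$ put

$$a_{Z,\delta}(g,h)=\mathbb E\Big\langle DF_{Z,\delta}\Big(\sum_{j=0}^k\lambda_ju_j\Big)g,\ h\Big\rangle .$$

This form has norm at most $1$ on $Z$. By (6),

$$\big|a_{Z,\delta}(u_l-u_i,h)-k\langle G_i-G_l,h\rangle\big|\le2k\delta\|h\|\qquad(h\in Z).$$

Extend $a_{Z,\delta}$ by zero to a function on $E\times E$. By Tychonoff's theorem, these functions have a pointwise cluster point $a$ as $Z$ increases and $\delta\to0$. Every finite subset of $E$ eventually lies in $Z$. Hence $a$ is bilinear, has norm at most $1$, and satisfies (5). ∎

**Theorem 1.** *For every $0<\eta\le1$ and $m\ge2$ there is an integer $T=T(\eta,m)$ with the following property. Let $E$ be a real Banach space and let $F:E\to E^*$ be $1$-Lipschitz. Let $z_1,\dots,z_T$ lie in a set of diameter at most $1$, and suppose that*

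$$\langle Fx,x-z_j\rangle\ge\eta\quad\text{for all }j\ge2\text{ and }x\in\operatorname{conv}\{z_i:i<j\},\tag{7}$$

$$|\langle Fx,z_i-z_j\rangle|\le2\quad\text{for all }i,j\text{ and }x\in\operatorname{conv}\{z_1,\dots,z_T\}.\tag{8}$$

*Then $\theta_m(E)\ge\eta/16$.*

*Proof.* Put

$$k=\Big\lceil\frac{12m}\eta\Big\rceil,\qquad\delta=\frac\eta{48k},\qquad T=R\big(k,(\lceil4/\delta\rceil+2)^k\big).$$

After a translation we may assume that $z_1=0$. Then $\|z_j\|\le1$, and $|\langle Fx,z_j\rangle|\le2$ on the convex hull.

*Step 1: choice of the simplex.* For $\sigma=\{\sigma_1<\dots<\sigma_k\}\subset\{1,\dots,T\}$ and $1\le r\le k$, put

$$g_r(\sigma)=\mathbb E\Big\langle F\Big(\sum_{j=1}^k\lambda_jz_{\sigma_j}\Big),\ z_{\sigma_r}\Big\rangle\in[-2,2].$$

Colour $\sigma$ by the vector $(\lfloor g_r(\sigma)/\delta\rfloor)_{r\le k}$. Lemma 2 gives $k+1$ indices whose $k$-element subsets all have the same colour. Denote the corresponding points, in their original order, by $u_0,\dots,u_k$.

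Let $g_1,\dots,g_k$ be the numbers attached to the subset that omits $u_0$, and let $G_i$ be as in Lemma 6. When $u_i$ is omitted, the point $u_j$ has position $j+1$ if $j<i$, and position $j$ if $j>i$. Therefore

$$|\langle G_i,u_j\rangle-g_{j+1}|\le\delta\quad(j<i),\qquad|\langle G_i,u_j\rangle-g_j|\le\delta\quad(j>i).\tag{9}$$

*Step 2: the sequence $(g_r)$ has a definite drop.* Let $x=\sum_{r=1}^k\lambda_ru_r$ with $\lambda$ uniform, so that $g_r=\mathbb E\langle Fx,u_r\rangle$. Put

$$x^{(r)}=\frac{x-\lambda_ru_r}{1-\lambda_r}.$$

This point is independent of $\lambda_r$, and $\|x-x^{(r)}\|\le\lambda_r$.

We have $x-u_k=(1-\lambda_k)(x^{(k)}-u_k)$. Applying (7) to $x^{(k)}$ gives

$$\langle Fx,x-u_k\rangle\ge(1-\lambda_k)(\eta-\lambda_k)\ge\eta-2\lambda_k .$$

Thus $\mathbb E\langle Fx,x\rangle-g_k\ge\eta-2/k$. On the other hand, by independence,

$$\begin{aligned}\mathbb E\langle Fx,x\rangle-\frac1k\sum_{r=1}^kg_r&=\sum_{r=1}^k\mathbb E\Big[\Big(\lambda_r-\frac1k\Big)\langle Fx-Fx^{(r)},u_r\rangle\Big]\\&\le\sum_{r=1}^k\mathbb E\Big[\Big(\lambda_r+\frac1k\Big)\lambda_r\Big]\le\frac3k .\end{aligned}$$

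Hence $\max_rg_r-g_k\ge\eta-5/k\ge\eta/2$. Writing $d_j=k(g_j-g_{j+1})$, we obtain

$$\sum_{j=1}^{k-1}\max\{d_j,0\}\ge\frac{k\eta}2 .\tag{10}$$

*Step 3: the skew form.* Let $a$ be given by Lemma 6, and put

$$s(g,h)=\tfrac12\big(a(h,g)-a(g,h)\big).$$

Then $s$ is skew and $\|s\|\le1$. For $1\le j<l\le k$, identity (5) gives

$$\begin{aligned}\frac2k\,s(u_j-u_0,u_l-u_0)&=\langle G_0-G_l,u_j-u_0\rangle-\langle G_0-G_j,u_l-u_0\rangle\\&=\langle G_0,u_j-u_l\rangle-\langle G_l,u_j-u_0\rangle+\langle G_j,u_l-u_0\rangle .\end{aligned}$$

All six pairings in the last line are covered by (9). Up to an error of at most $6\delta$, this line equals

$$(g_j-g_l)-(g_{j+1}-g_1)+(g_l-g_1)=g_j-g_{j+1},$$

which does not depend on $l$. Since $3k\delta=\eta/16$, we have proved that

$$\Big|s(u_j-u_0,u_l-u_0)-\frac{d_j}2\Big|\le\frac\eta{16}\qquad(1\le j<l\le k).\tag{11}$$

*Step 4: selection of the vectors.* The vectors $u_j-u_0$ lie in $B_E$, so (11) implies $d_j\le3$. Let $J=\{j\le k-1:d_j\ge\eta/4\}$. By (10),

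$$\frac{k\eta}2\le3|J|+\frac{k\eta}4,$$

and hence $|J|\ge k\eta/12\ge m$. For $j<l$ in $J$, (11) gives $s(u_j-u_0,u_l-u_0)\ge\eta/16$. ∎

**Theorem 2.** *Suppose that (A1) and (A2) hold, and let $\{x_n\}$ be generated by Algorithm 1. Let $0<\varepsilon\le1$ and $m\geq2$ satisfy $\theta_m(E)<\varepsilon^3/512$. Then*

$$\operatorname{Gap}(x_n)\le2\varepsilon\max\{1,LD^2\}\qquad\text{for all }n\ge\lceil96/\varepsilon^3\rceil+T(\varepsilon^3/32,m).$$

*Proof.* By Remark 1 we may take $L=D=1$. Put $n_1=\lceil96/\varepsilon^3\rceil$, $\eta=\varepsilon^3/32$ and $T=T(\eta,m)$. Let $n\ge n_1+T$, and suppose that $\operatorname{Gap}>\varepsilon$ on $P_n$. Lemma 5 and Lemma 4(ii) give

$$\beta_j(y_{j+1})\ge\frac{\varepsilon^3}{16}-\frac3j\ge\eta\qquad(n_1\le j\le n).\tag{12}$$

So the points $z_i=y_{n_1+i}$, $1\le i\le T$, satisfy (7). They satisfy (8) by Lemma 4(iii). Theorem 1 then gives $\theta_m(E)\ge\varepsilon^3/512$, a contradiction.

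Thus $\inf_{P_n}\operatorname{Gap}\le\varepsilon$. By Lemma 4(i), $\operatorname{Gap}(x_n)\le\varepsilon+2/n\le2\varepsilon$. ∎

We turn to the converse. It holds even if all minimizations and projections are answered exactly.

**Theorem 3.** *For every $0<\theta<1$ and $N\ge1$ there is an integer $m$ with the following property. Suppose that $\theta_m(E)>\theta$. Then for every method with at most $N$ queries there are a skew linear $F$ with $\|F\|\le1$, a polytope $C\subset B_E$, and exact answers to the queries, such that the output $x$ either lies outside $C$ or satisfies $\operatorname{Gap}(x)\ge\theta/8$.*

*Proof.* Put

$$\kappa=\frac\theta4,\qquad M=N+1,\qquad\rho_t=\frac\kappa2\,4^{-t},\qquad b=2+\Big\lceil\frac{32M}{\kappa\rho_M}\Big\rceil,\qquad m=1+b^M .$$

By scaling the vectors in (2), we find a skew form $s$ with $\|s\|\le1$ and points $u_1,\dots,u_m\in\frac12B_E$ such that $s(u_i,u_j)\ge\kappa$ for $i<j$. Define $F$ by $\langle Fx,y\rangle=-s(x,y)$, and answer all evaluation queries with this operator.

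Every other query asks for a minimizer over $C$ of a function $\varphi$. We may take $\varphi$ to be either a functional of norm one or $\|\cdot-q\|$, since a zero functional can be replaced by any other. By adding queries, we may assume that there are exactly $M$ of these, and that the last one is the projection of the output.

*The invariant.* For a set $I$ of indices write $U(I)=\operatorname{conv}\{u_j:j\in I\}$. We construct increasing polytopes $K_t$ and decreasing integer intervals $I_t$ with $|I_t|=b^{M-t}$. Put

$$\Omega_t=\operatorname{conv}\big(K_t\cup(U(I_t)+\rho_tB_E)\big),\qquad\kappa_t=\frac{3\kappa}4-\frac{t\kappa}{4M}.$$

We maintain three properties.

(a) The sets $\Omega_t$ decrease and lie in $B_E$.

(b) For $t\geq1$, the $t$-th answer lies in $K_t$ and minimizes the $t$-th function over $\Omega_t$.

(c) $s(x,u_j)\ge\kappa_t$ for all $x\in K_t$ and $j\in I_t$.

Start with $K_0=\{u_1\}$ and $I_0=\{2,\dots,m\}$.

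*Answering a query.* Suppose that $K_t$ and $I_t$ are given. Let $\varphi$ be the next function, and write $\rho=\rho_t$. Choose a finite-dimensional subspace $Z$ containing $K_t$ and all $u_j$. If $\varphi=\|\cdot-q\|$, require also that $q\in Z$. If $\varphi$ is linear, require that $\|\varphi|_Z\|\ge\frac12$.

Split $I_t$ into consecutive intervals $J_1<\dots<J_b$ of equal length, and put

$$Q_r=\operatorname{conv}\big(K_t\cup(U(J_1\cup\dots\cup J_r)+\rho B_Z)\big)\subset\Omega_t .$$

These sets are compact. By (c), and since $\kappa-\rho/2\ge\kappa_t$,

$$s(x,u_j)\ge\kappa_t\qquad\text{for }x\in Q_r,\ j\in J_{r+1}.\tag{13}$$

In each of the two cases below we select an answer $p\in Q_{b-1}$ and set $K_{t+1}=\operatorname{conv}(K_t\cup\{p\})$. This preserves (a).

*Case 1: $\varphi=\|\cdot-q\|$ with $q\in Q_{b-1}$.* Take $p=q$ and $I_{t+1}=J_b$. Then (b) is clear, and (c) follows from (13).

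*Case 2: all other queries.* Put $\mu_r=\min_{Q_r}\varphi$. These numbers are nonincreasing, and $\mu_1-\mu_{b-1}\le2$. Choose $1\le r\le b-2$ with $\mu_r-\mu_{r+1}\le2/(b-2)$. Set $I_{t+1}=J_{r+1}$, and let $p$ minimize $\varphi$ over the compact set

$$Q'=\operatorname{conv}\big(Q_r\cup(U(J_{r+1})+\tfrac\rho2B_Z)\big).$$

Write $p=(1-\tau)p'+\tau p''$, where $p'\in Q_r$, $p''\in U(J_{r+1})+\frac\rho2B_Z$ and $0\le\tau\le1$. The ball $p+\frac{\tau\rho}2B_Z$ lies in $Q_{r+1}$. For a projection query, it therefore does not contain $q$. So for both kinds of query it contains a point where $\varphi\le\varphi(p)-\tau\rho/4$. Since $\varphi(p)\le\mu_r$, we get

$$\frac{\tau\rho}4\le\mu_r-\mu_{r+1}\le\frac2{b-2},\qquad\text{and hence}\qquad\tau\le\frac\kappa{4M}.$$

As $\|p-p'\|\le2\tau$, (13) gives $s(p,u_j)\ge\kappa_t-\tau\ge\kappa_{t+1}$ for $j\in J_{r+1}$. This proves (c).

To prove (b), we use a functional $\xi\in E^*$ with $\|\xi\|=1$ and $\|\xi|_Z\|\ge\frac12$ such that

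$$\varphi(x)\ge\varphi(p)+\langle\xi,x-p\rangle\quad(x\in E),\qquad\langle\xi,x-p\rangle\ge0\quad(x\in Q').$$

If $\varphi$ is linear, take $\xi=\varphi$. If $\varphi=\|\cdot-q\|$, the optimality condition in $Z$ gives a norming functional of $p-q\neq0$ with the second property. Let $\xi$ be a Hahn–Banach extension of it.

Since $U(J_{r+1})+\frac\rho2B_Z\subset Q'$, we have $\langle\xi,y-p\rangle\ge\rho/4$ for $y\in U(J_{r+1})$. The half-space $\{x:\langle\xi,x-p\rangle\ge0\}$ thus contains both $K_{t+1}$ and $U(I_{t+1})+\rho_{t+1}B_E$. It therefore contains $\Omega_{t+1}$, which proves (b).

*The final instance.* At the end, $I_M=\{j\}$ for some $j$. Put $C=\operatorname{conv}(K_M\cup\{u_j\})$. Then $K_t\subset C\subset\Omega_t$ for every $t$, so all answers are exact for $C$.

If the output $x$ lies in $C$, it equals the last answer and hence lies in $K_M$. By (c),

$$\operatorname{Gap}(x)\ge\langle Fx,x-u_j\rangle=s(x,u_j)\ge\kappa_M=\frac\theta8 .\qquad∎$$

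**Theorem 4.** *For a real Banach space $E$ the following are equivalent, with uniform solvability understood as in Definition 2.*

*(i) $\theta_m(E)\to0$.*

*(ii) In Algorithm 1, $\operatorname{Gap}(x_n)\to0$ uniformly over all $1$-Lipschitz quasimonotone $F:E\to E^*$, all nonempty closed convex $C\subset B_E$, and all admissible runs.*

*(iii) The quasimonotone operators are uniformly solvable in $E$.*

*(iv) The pseudomonotone operators are uniformly solvable in $E$.*

*(v) The monotone operators are uniformly solvable in $E$.*

*(vi) The skew linear operators are uniformly solvable in $E$.*

*Proof.* Theorem 2 gives (i)⇒(ii). The number of queries in $n$ rounds is bounded in terms of $n$, so (ii)⇒(iii). The implications (iii)⇒(iv)⇒(v)⇒(vi) follow from the inclusions between the classes.

If (i) fails, there is $\theta\in(0,1)$ with $\theta_m(E)>\theta$ for all $m$. By Theorem 3, no bounded number of queries guarantees a gap below $\theta/8$ for skew linear operators. So (vi) fails. ∎

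Reflexivity by itself gives convergence on each individual problem.

**Corollary 1.** *Suppose that (A1) and (A2) hold, and that either $\theta_m(E)\to0$ or $E$ is reflexive. Then Algorithm 1 satisfies $\operatorname{Gap}(x_n)\to0$. In particular, $\inf_C\operatorname{Gap}=0$.*

*Proof.* The first case is Theorem 2. Let $E$ be reflexive and take $L=D=1$. By Lemma 4(i), it suffices to rule out that $\operatorname{Gap}>\varepsilon$ on $P=\bigcup_nP_n$ for some $\varepsilon\in(0,1]$.

In that event, (12) holds for all $j\ge n_1$. A weak cluster point $y$ of $\{y_j\}$ then satisfies $\langle Fx,x-y\rangle\ge\varepsilon^3/32$ for all $x\in P$. By Mazur's theorem, $y$ lies in the norm closure of $P$. Letting $x\to y$ gives a contradiction. ∎

## 4. Applications

### 4.1. Spaces that satisfy the criterion

Theorem 4 turns linear factorization theorems into statements about nonlinear problems. Say that $E$ has property $(H_K)$ if every bounded bilinear form on $E$ can be written as $a(x,y)=(Ux,Vy)$, where $U$ and $V$ are linear maps into a Hilbert space with $\|U\|\|V\|\le K\|a\|$.

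**Corollary 2.** *The quasimonotone operators are uniformly solvable in every superreflexive space and in every space with property $(H_K)$. In the second case,*

$$\theta_m(E)\le\frac{\pi K}{2\sum_{j=2}^m1/j}.\tag{14}$$

*Proof.* Let $s$ be skew with $\|s\|\le1$, and let $u_1,\dots,u_m\in B_E$ satisfy $s(u_i,u_j)\ge\theta>0$ for $i<j$. The functional $s(u_i,\cdot)$ is at most $0$ at $u_1,\dots,u_i$ and at least $\theta$ at $u_{i+1},\dots,u_m$. So the two convex hulls are at distance at least $\theta$. By Lemma 3, $\theta_m(E)\to0$ when $E$ is superreflexive.

Under $(H_K)$, Hilbert's inequality, applied to each coordinate in an orthonormal basis, gives

$$2\theta m\sum_{j=2}^m\frac1j=\sum_{i\ne j}\frac\theta{|j-i|}\le\sum_{i\ne j}\frac{(Uu_i,Vu_j)}{j-i}\le\pi Km .$$

This proves (14). Both assertions now follow from Theorem 4. ∎

Property $(H_K)$ holds for some $K$ in the following spaces:

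- all spaces of type 2, by Kwapień's factorization theorem [23];
- all spaces of continuous functions on a compact Hausdorff space, by Grothendieck's theorem [23];
- all C\*-algebras, by the theorem of Pisier and Haagerup [24];
- the space $H^\infty$ on the disc, by a theorem of Bourgain [25].

The last two results concern complex bilinear forms, but they pass to the underlying real spaces. A real bilinear form is the real part of the sum of a complex bilinear form and a sesquilinear form. The latter becomes bilinear after composition with $x\mapsto x^*$, or with $f\mapsto\overline{f(\bar z)}$, respectively.

**Corollary 3.** *Let $X$ be a real Banach space. The quasimonotone operators are uniformly solvable in the primal–dual space $X\times X^*$ if and only if $X$ is superreflexive.*

*Proof.* If $X$ is superreflexive, then so is $X\times X^*$, and Corollary 2 applies.

Otherwise, give $X\times X^*$ the maximum norm and put

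$$s\big((x,f),(y,g)\big)=\tfrac12\big(\langle f,y\rangle-\langle g,x\rangle\big).$$

The pairs in Lemma 3(iii) satisfy $s((u_i,f_i),(u_j,f_j))=\frac14$ for $i<j$. So $\theta_m(X\times X^*)\ge\frac14$ for all $m$, and Theorem 4 applies. ∎

### 4.2. Monotone operators on nonreflexive spaces

**Corollary 4.** *Suppose that $\theta_m(E)\to0$, and let $F:E\to E^*$ be monotone and Lipschitz. Then*

$$\inf_{x\in E}\langle Fx-x^*,x-x^{**}\rangle\le0\qquad\forall\,x^*\in E^*,\ x^{**}\in E^{**}.\tag{15}$$

*If moreover $\langle Fx,x\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$, then the range of $F$ is norm dense in $E^*$.*

*Proof.* Apply Corollary 1 to $F-x^*$ and $C=\rho B_E$. For every $\rho\ge0$ and $\varepsilon>0$ it gives $x\in\rho B_E$ with

$$\langle Fx-x^*,x\rangle+\rho\|Fx-x^*\|\le\varepsilon .\tag{16}$$

Taking $\rho=\|x^{**}\|$ proves (15).

In the coercive case, choose $\rho\ge1$ such that $\langle Fx-x^*,x\rangle\ge0$ whenever $\|x\|\ge\rho-1$. Whether $\|x\|$ is above or below $\rho-1$, the left side of (16) is at least $\|Fx-x^*\|$. Hence $\|Fx-x^*\|\le\varepsilon$. ∎

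**Remark 2.** By [26], condition (15) says that $F$ is of Gossez's type (D). So every Lipschitz monotone operator on a space listed in Section 4.1 is of type (D). This does not extend to all maximal monotone operators, since there is a counterexample on $c_0$ [27].

## 5. Illustration and Comparison

**Example 1 (the basic obstruction).** On $\ell_1$, consider Gossez's form [14]

$$s(x,y)=\sum_{i<j}(x_iy_j-x_jy_i).$$

It has norm $1$, and $s(e_i,e_j)=1$ for $i<j$. So $\theta_m(\ell_1)=1$ for all $m$. Let $\langle Fx,y\rangle=-s(x,y)$, and let $C$ be the closed convex hull of the vectors $e_j$. Then $\operatorname{Gap}(x)\ge\lim_js(x,e_j)=1$ for every $x\in C$.

**Example 2 (reflexivity is not sufficient).** Let

$$E_0=\Big(\bigoplus_{m\ge2}\ell^{\,m}_{1+1/m}\Big)_{\ell_2}.$$

This space is smooth, strictly convex and reflexive. On its $m$-th summand, the form of Example 1 has norm at most $m^{2/(m+1)}\le2$. Composing it with the projection onto that summand gives $\theta_m(E_0)\ge\frac12$.

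By Corollary 1, Algorithm 1 drives the gap to zero on every problem in $E_0$ that satisfies (A1) and (A2). By Theorem 4, no method in the sense of Definition 2 does so at a uniform rate.

**Example 3 (reflexivity is not necessary).** James [28] constructed a nonreflexive space $X_0$ of type 2. It carries no continuous uniformly convex function [6], so the Bregman framework of [5] is not available there. Nevertheless, Algorithm 1 has a uniform rate in $X_0$, by Corollary 2 and Theorem 4. By Corollary 3, this property is lost in $X_0\times X_0^*$.

**Table 1:** Uniform solvability compared with the usual hypotheses.

| Space | Reflexive | Superreflexive | Uniformly solvable |
|---|---|---|---|
| $L_p$, $1<p<\infty$ | yes | yes | yes |
| $E_0$ | yes | no | no |
| $X_0$, $H^\infty$, $C[0,1]$ | no | no | yes |
| $\ell_1$, $X_0\times X_0^*$ | no | no | no |

## 6. Conclusion

In the deterministic query model of Definition 2, Lipschitz quasimonotone variational inequalities are uniformly solvable in a Banach space $E$ exactly when $\theta_m(E)\to0$. Whenever uniform solvability fails, it already fails for skew linear operators. Algorithm 1 has a uniform rate in every space in which any method has one.

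The result decides whether a rate exists, and it does not provide an efficient method. The bound in Theorem 2 involves a Ramsey number of tower type. The conclusion concerns the gap, and we do not claim convergence of the iterates. The lower bound uses the fact that $C$ is accessed through queries, so the criterion is only shown to be sufficient when $C$ is known in advance.

We do not know whether weak compactness of every bounded skew operator $E\to E^*$ suffices for the conclusion of Corollary 1.

## References

[1] P. Hartman and G. Stampacchia. On some non-linear elliptic differential-functional equations. *Acta Mathematica*, 115:271–310, 1966.

[2] G. M. Korpelevich. The extragradient method for finding saddle points and other problems. *Ekonomika i Matematicheskie Metody*, 12:747–756, 1976.

[3] P. Tseng. A modified forward-backward splitting method for maximal monotone mappings. *SIAM Journal on Control and Optimization*, 38:431–446, 2000.

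[4] A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM Journal on Optimization*, 15:229–251, 2004.

[5] A. T. Jude, G. C. Ugwunnadi, B. Ali, and M. Aphane. Accelerated Tseng's method for finding common solutions of fixed point, variational inequality, and zeros problems in reflexive Banach spaces. *European Journal of Pure and Applied Mathematics*, 19(1):6977, 2026.

[6] J. Borwein, A. J. Guirao, P. Hájek, and J. Vanderwerff. Uniformly convex functions on Banach spaces. *Proceedings of the American Mathematical Society*, 137:1081–1091, 2009.

[7] M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. In *Proceedings of the 30th International Conference on Machine Learning*, pages 427–435, 2013.

[8] N. Srebro, K. Sridharan, and A. Tewari. On the universality of online mirror descent. In *Advances in Neural Information Processing Systems 24*, 2011.

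[9] C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 31:1–14, 2015.

[10] B. Bullins, C. Guzmán, D. Martínez-Rubio, and M. Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687, 2026.

[11] T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, and D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.

[12] A. Juditsky and A. Nemirovski. Solving variational inequalities with monotone operators on domains given by linear minimization oracles. *Mathematical Programming*, 156:221–256, 2016.

[13] J. Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. In *Proceedings of the 49th ACM Symposium on Theory of Computing*, pages 452–460, 2017.

[14] J.-P. Gossez. On the range of a coercive maximal monotone operator in a nonreflexive Banach space. *Proceedings of the American Mathematical Society*, 35:88–92, 1972.

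[15] H. H. Bauschke and J. M. Borwein. Maximal monotonicity of dense type, local maximal monotonicity, and monotonicity of the conjugate are all the same for continuous linear operators. *Pacific Journal of Mathematics*, 189:1–20, 1999.

[16] J. Lindenstrauss. On nonlinear projections in Banach spaces. *Michigan Mathematical Journal*, 11:263–287, 1964.

[17] M. Crouzeix and P.-A. Raviart. Conforming and nonconforming finite element methods for solving the stationary Stokes equations I. *Revue Française d'Automatique, Informatique, Recherche Opérationnelle*, 7(R3):33–75, 1973.

[18] N. J. Kalton. Coarse and uniform embeddings into reflexive spaces. *Quarterly Journal of Mathematics*, 58:393–414, 2007.

[19] N. Alon, R. Livni, M. Malliaris, and S. Moran. Private PAC learning implies finite Littlestone dimension. In *Proceedings of the 51st ACM Symposium on Theory of Computing*, pages 852–860, 2019.

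[20] S. Nguyen and C. Dupuis. An efficient method for computing traffic equilibria in networks with asymmetric transportation costs. *Transportation Science*, 18:185–202, 1984.

[21] R. L. Graham, B. L. Rothschild, and J. H. Spencer. *Ramsey Theory*. Wiley, New York, second edition, 1990.

[22] R. C. James. Some self-dual properties of normed linear spaces. In *Symposium on Infinite-Dimensional Topology*, volume 69 of *Annals of Mathematics Studies*, pages 159–175. Princeton University Press, 1972.

[23] G. Pisier. *Factorization of Linear Operators and Geometry of Banach Spaces*, volume 60 of *CBMS Regional Conference Series in Mathematics*. American Mathematical Society, 1986.

[24] U. Haagerup. The Grothendieck inequality for bilinear forms on C\*-algebras. *Advances in Mathematics*, 56:93–116, 1985.

[25] J. Bourgain. Bilinear forms on $H^\infty$ and bounded bianalytic functions. *Transactions of the American Mathematical Society*, 286:313–337, 1984.

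[26] M. Marques Alves and B. F. Svaiter. On Gossez type (D) maximal monotone operators. *Journal of Convex Analysis*, 17:1077–1088, 2010.

[27] O. Bueno and B. F. Svaiter. A non-type (D) operator in $c_0$. *Mathematical Programming*, 139:81–88, 2013.

[28] R. C. James. Nonreflexive spaces of type 2. *Israel Journal of Mathematics*, 30:1–13, 1978.
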